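# One Zero Block: The Low-Rank Muon Step Is Complete for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon-style optimizers for low-rank adaptation (LoRA) seek the direction of spectral-norm steepest descent inside the tangent space of the fixed-rank manifold. In suitable coordinates, this is Muon's problem with one block of the update set to zero. We prove that this one constraint makes the problem as hard as semidefinite programming. Every semidefinite program with a bounded variable can be solved by computing one approximate low-rank Muon step, with a polynomial loss in accuracy. For dense linear programs and the Max-Cut relaxation, the adapter rank is linear in the dimension. We deduce that the step is P-complete already at relative accuracy $r^{-\gamma}$, for every fixed $\gamma>0$. Unless $\mathsf P=\mathsf{NC}$, low-rank Muon therefore has no counterpart of the Newton–Schulz iteration: no inner loop reaches accuracy $\varepsilon$ in $\mathrm{polylog}(r/\varepsilon)$ rounds of linear algebra. In the other direction, $O(\varepsilon^{-2})$ rounds suffice for every rank and every gradient.

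## 1 Introduction

Muon updates a weight matrix along the polar factor of its gradient (Jordan et al., 2024). This factor maximizes a linear function over the spectral-norm ball (Bernstein and Newhouse, 2024). The method is practical because the maximization is cheap. For a matrix of order $r$, the Newton–Schulz iteration attains a $1-\varepsilon$ fraction of the optimal value with $O(\log(r/\varepsilon))$ matrix products. Conditioning does not enter this bound, since singular values that are smaller than the largest by a factor of order $\varepsilon/r$ barely affect the value.

LoRA restricts the weight change to a product $BA$ of rank $r$ (Hu et al., 2022). To first order, a step then lies in the tangent space of the fixed-rank manifold. The natural low-rank Muon step maximizes the same linear function over the part of the ball inside this space. Bogachev et al. (2025) formulate this oracle. Andriianov, Veprikov and Beznosikov (2026) build LoRA-TSD on an inner loop meant to approximate it, and they name the missing optimality guarantee as the main limitation of their method.

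There are reasons to expect a fast solver. The oracle has three $r\times r$ blocks of data and a fixed feasible set. Its dual is the nuclear-norm version of a completion problem that has explicit solutions for the spectral norm and for the rank. On the Stiefel manifold, the corresponding oracle reduces to a single matrix sign (Solonko et al., 2026).

We show that the fixed-rank case is different. The entire constraint system of a semidefinite program (SDP) can be stored in the gradient, and a solution can be read from one block of the step.

**Contributions.**

- We reduce bounded semidefinite programming to one call of the tangent spectral oracle, with linear growth in size and polynomial loss in accuracy (Theorem 1).
- We prove that the oracle is P-complete at inverse-polynomial accuracy (Theorem 2). Unless $\mathsf P=\mathsf{NC}$, this excludes every inner loop with polylogarithmically many rounds.
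- We classify Muon under block masks. For each mask, the oracle is either one matrix sign or complete for semidefinite programming (Corollary 3).
- We give an inner loop with feasible outputs and a rank-independent $O(\varepsilon^{-2})$ guarantee (Theorem 3).

## 2 Related Work

**Spectral optimizers for LoRA.** Riemannion (Bogachev et al., 2025) orthogonalizes the tangent gradient and projects it back. LoRA-TSD (Andriianov et al., 2026) repeats these two operations. LoRA-Muon (Cesista et al., 2026), PoLoRA (Ghosh et al., 2026) and iMuon (Li et al., 2026) obtain explicit updates by constraining the two factors separately. Our results show that keeping the coupled constraint changes the complexity of the subproblem.

**Exact oracles and matrix completion.** Parrott (1978) and Davis, Kahan and Weinberger (1982) minimize the spectral norm of a block matrix over one unknown block. Solonko et al. (2026) use this theorem to solve the Stiefel oracle, which is the closest positive result. For the rank version, see Epperly et al. (2021). Nuclear-norm minimization is a special case of semidefinite programming (Recht et al., 2010). Theorem 1 gives a converse that holds even when the unknown entries form a single block.

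**Parallel complexity of convex programs.** Linear programming is P-complete (Dobkin et al., 1979), as are approximate versions of it (Serna, 1991; Megiddo, 1992). Gate-by-gate encodings let an error double at each gate, so after normalization they require exponentially small error; see Ito et al. (2012, Section 2.2). We need an inverse-polynomial gap, and Appendix A.5 supplies a self-contained proof of this auxiliary fact.

That proof combines known ideas. Feige and Kilian (1997) used low-degree extensions to control errors across a long computation. Amplification by expander walks goes back to Ajtai et al. (1987) and Naor and Naor (1993). We use the decomposition of Rozenman and Vadhan (2005), in the sum-of-squares spirit of Alev et al. (2020). The certificates are sparse Fourier sums of squares, as in Fawzi et al. (2016).

## 3 Method

### 3.1 Notation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\operatorname{sym}Z=(Z+Z^\top)/2$. For a compact SVD $Z=U\Sigma V^\top$, let $\operatorname{msign}(Z)=UV^\top$.

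**Tangent space.** Choose orthonormal bases that begin with bases of the column space of $B$ and the row space of $A$. The tangent space $T$ then consists of the matrices whose lower-right block vanishes.

The off-diagonal blocks of the projected gradient $G=\mathcal P_T(G_W)$ have rank at most $r$. After a further rotation, $G$ is supported on a $2r\times2r$ submatrix. Truncating a step to this submatrix preserves its inner product with $G$ and does not increase its norm. For layers with both dimensions at least $2r$, we may thus take

$$
G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&0\end{bmatrix},\qquad
X=\begin{bmatrix}X_{11}&X_{12}\\X_{21}&0\end{bmatrix},
$$

with $r\times r$ blocks. Every such $G$ occurs. For $B^\top=A=[I\;\;0]$, the two factor gradients are its first block row and first block column.

**Tangent spectral oracle.** The low-rank Muon direction is the negative of a maximizer in

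$$
\nu(G)=\max\{\langle G,X\rangle:\ X\in T,\ \|X\|_2\le1\}. \tag{1}
$$

An *$\varepsilon$-solution* is a feasible $X$ with $\langle G,X\rangle\ge(1-\varepsilon)\nu(G)$. By norm duality,

$$
\nu(G)=\min_D\left\|\begin{bmatrix}G_{11}&G_{12}\\G_{21}&D\end{bmatrix}\right\|_* .
$$

Our results on $\nu(G)$ therefore also apply to one-block nuclear-norm completion.

**Semidefinite programs.** We use the form

$$
\mathrm{OPT}=\max\{\langle C,\Gamma\rangle:\ 0\preceq\Gamma\preceq I_n,\ \ H\operatorname{diag}(U^\top\Gamma U)=h\}. \tag{2}
$$

Here $C$ is symmetric, $H\in\mathbb R^{m\times p}$, and the columns $u_1,\dots,u_p$ of $U$ have norm at most one.

After rescaling, every equality-form SDP with a bounded variable has this form. Indeed,

$$
\Gamma_{ij}=2u^\top\Gamma u-\tfrac12(\Gamma_{ii}+\Gamma_{jj})\qquad\text{for }u=\tfrac12(e_i+e_j),
$$

so $p$ need not exceed $n$ plus the number of matrix positions that occur in the constraints. The choice $U=I$ covers the Max-Cut relaxation and all linear programs $\max\{c^\top x: Hx=h,\ x\in[0,1]^n\}$.

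### 3.2 Deriving the reduced problem

The matrix $S=I-X_{12}X_{12}^\top$ measures how much of the spectral budget the block $X_{12}$ leaves for $X_{11}$. For $0\preceq S\preceq I$, define

$$
f(S)=\left\|\begin{bmatrix}S^{1/2}G_{11}\\G_{21}\end{bmatrix}\right\|_*+\big\|(I-S)^{1/2}G_{12}\big\|_* . \tag{3}
$$

Let $\begin{bmatrix}O_1\\O_2\end{bmatrix}$ and $O_3$ be the matrix signs of the two matrices in (3), and set

$$
X(S)=\begin{bmatrix}S^{1/2}O_1&(I-S)^{1/2}O_3\\O_2&0\end{bmatrix}.
$$

**Proposition 1 (Reduced problem).** *Every feasible $X$ satisfies $\langle G,X\rangle\le f(I-X_{12}X_{12}^\top)$. Conversely, $X(S)$ is feasible and $\langle G,X(S)\rangle=f(S)$. Hence $\nu(G)=\max_{0\preceq S\preceq I}f(S)$.*

The reduced problem has a semidefinite variable but no linear constraints. We create them from the curvature of $f$.

### 3.3 Encoding a program in the gradient

**Five-block programs.** Consider a feasible program in a variable $\Lambda$ of order $k$,

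$$
\mathrm{OPT}_5=\max\{\langle\widetilde C,\Lambda\rangle:\ \Lambda\succeq0,\ \ J_t^\top\Lambda J_t=K_t\ \ (t=1,\dots,5)\}, \tag{4}
$$

where $\widetilde C$ is symmetric and $\sum_tJ_tJ_t^\top\succeq I$. Let $J=[J_1,\dots,J_5]$ have $r$ columns, so that $r\ge k$. Appendix A.4 shows that five such matrix equations can express all the constraints of (2).

**The gradient.** Fix an integer

$$
\omega\ge\max\Big\{16,\ r,\ \|J\|_F,\ \|\widetilde C\|_F,\ \big(\textstyle\sum_t\|K_t\|_F^2\big)^{1/2}\Big\}.
$$

Put $\kappa=\omega^6$, $\theta=\omega^{-7}$, $b=\omega^{43}$ and $c_t=8\kappa\theta^{-4t}$. Define

$$
\begin{aligned}
N&=\textstyle\sum_tJ_t\big(4\kappa\theta^{-2t}I-2\kappa K_t\big)J_t^\top-\widetilde C,\\
G_{11}&=b\,[c_1\theta J_1,\ c_2\theta^2J_2,\ \dots,\ c_5\theta^5J_5],\\
G_{12}&=2b^2N,\qquad G_{21}=\operatorname{diag}(c_1I,\dots,c_5I).
\end{aligned} \tag{5}
$$

The blocks of $G_{21}$ match the column blocks of $J$. The matrices $G_{11}$ and $G_{12}$ are padded with zeros to size $r\times r$. Let $\Lambda(S)$ be $b^2$ times the leading $k\times k$ block of $S$, and let

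$$
\nu_0=\operatorname{tr}G_{12}+\operatorname{tr}G_{21}+\kappa\textstyle\sum_t\|K_t\|_F^2 .
$$

**Proposition 2 (Encoding).** *Let $X$ be an $\omega^{-169}$-solution for the gradient (5), and let $\Lambda=\Lambda(I-X_{12}X_{12}^\top)$. Then $\Lambda\succeq0$, and*

$$
\max_t\|J_t^\top\Lambda J_t-K_t\|_F\le\frac1\omega,\qquad
\mathrm{OPT}_5-\frac1\omega\ \le\ \nu(G)-\nu_0\ \le\ \langle\widetilde C,\Lambda\rangle+\frac1\omega .
$$

**Discussion.** To second order, the first term of $f$ penalizes the block $J_t^\top\Lambda J_u$ with weight of order $\kappa\theta^{2|t-u|}$. The five diagonal blocks are thus penalized heavily, while the other blocks are almost free. The second term of $f$ is nearly linear. It centers the five penalties at the matrices $K_t$ and supplies the objective. Each block needs its own scale, so using a constant number of blocks is what keeps the loss in accuracy polynomial.

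## 4 Theory

### 4.1 Completeness of the oracle

Problem (1) is itself an SDP. Our main result is the converse.

**Theorem 1 (One step solves an SDP).** *Suppose that (2) is feasible. Let $\rho\ge2$ bound $n,p,m$ and the absolute values of the entries of $C,H,h$, and let $0<\delta<1$. For the adapter rank*

$$
r=8n+13p+m+1,
$$

*one can construct a gradient $G$, a matrix $E$, a number $\nu_0$ and an accuracy $\varepsilon\ge(\delta/\rho)^{O(1)}$ with the following property. For every $\varepsilon$-solution $X$ of (1), the matrix $\Gamma=E^\top(I-X_{12}X_{12}^\top)E$ satisfies*

$$
0\preceq\Gamma\preceq(1+\delta)I,\qquad \|H\operatorname{diag}(U^\top\Gamma U)-h\|_\infty\le\delta,
$$

$$
\mathrm{OPT}-\delta\ \le\ \nu(G)-\nu_0\ \le\ \langle C,\Gamma\rangle+\delta .
$$

*The entries of $G$ and the number $\nu_0$ have magnitude at most $(\rho/\delta)^{O(1)}$. The construction takes $O(1)$ sums and products of matrices of order at most $r$. If the data are rational with a common denominator at most $\rho$, it runs in logarithmic space, and $G$ has a common denominator of size $\rho^{O(1)}$. All implied constants are absolute.*

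Because the rank grows only linearly, running times transfer with the same exponent.

**Corollary 1 (Work).** *Suppose that matrix multiplication costs $O(r^\alpha)$ arithmetic operations and that $\varepsilon$-solutions of (1) cost $r^\alpha\,\mathrm{polylog}(r/\varepsilon)$. Then $n^\alpha\,\mathrm{polylog}(\rho/\delta)$ operations suffice to solve, in the sense of Theorem 1, the Max-Cut relaxation on $n$ vertices and every dense box-constrained linear program with $n$ variables and at most $n$ equations.*

For comparison, the standard path-following bound for the Max-Cut relaxation is about $\sqrt n$ matrix factorizations. A Newton–Schulz-like method for (1) would replace these by polylogarithmically many matrix products.

**Parallel cost.** The next result is the main obstruction to such a method.

**Theorem 2 (P-completeness).** *Fix $\gamma>0$. Given a gradient $G$ with integer entries of magnitude at most $r$ and a rational $\beta>0$, it is P-complete under logarithmic-space reductions to distinguish*

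$$
\nu(G)\ge\beta\qquad\text{from}\qquad \nu(G)<(1-r^{-\gamma})\beta .
$$

A *round* is any computation by logspace-uniform Boolean circuits of size $\mathrm{poly}(r/\varepsilon)$ and depth $\mathrm{polylog}(r/\varepsilon)$. Examples are finite-precision matrix products, inverses, tangent projections, entrywise arithmetic and a complete run of Newton–Schulz.

**Corollary 2 (No Newton–Schulz analogue).** *If a uniform algorithm finds $\varepsilon$-solutions for these gradients in $\mathrm{polylog}(r/\varepsilon)$ rounds, then $\mathsf P=\mathsf{NC}$. If $(r/\varepsilon)^{o(1)}$ rounds suffice, then every problem in $\mathsf P$ has polynomial-size circuits of depth $n^{o(1)}$ on inputs of length $n$.*

**Other structured updates.** Fix a $0/1$ matrix, called a mask. Replace each $1$ by a free $r\times r$ block and each $0$ by a zero block. Consider (1) with the resulting subspace in place of $T$, and with $G$ in that subspace.

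**Corollary 3 (Dichotomy).** *If the mask has no $2\times2$ submatrix with exactly three ones, then $\operatorname{msign}(G)$ solves the oracle. For every other mask, (1) reduces to the masked oracle with the same $r$ and $\varepsilon$, so Theorems 1 and 2 apply to it.*

### 4.2 Convergence guarantee

A polynomial dependence on $1/\varepsilon$ is attainable with no dependence on the rank. We apply the Frank–Wolfe method (Frank and Wolfe, 1956; Jaggi, 2013) to (3). For $0\prec S\prec I$,

$$
\nabla f(S)=\tfrac12G_{11}\big(G_{11}^\top SG_{11}+G_{21}^\top G_{21}\big)^{-1/2}G_{11}^\top-\tfrac12G_{12}\big(G_{12}^\top(I-S)G_{12}\big)^{-1/2}G_{12}^\top,
$$

where the inverse roots are taken on the ranges.

> **Algorithm 1 (Feasible inner loop).**
> 1. Set $\mu=\varepsilon/4$, $\tau=\lceil128/\varepsilon^2\rceil$ and $S_0=I/2$.
> 2. For $j=0,\dots,\tau-1$, set $t_j=4/(j+8/\mu)$ and
> $$V_j=\tfrac12I+(\tfrac12-\mu)\operatorname{msign}(\nabla f(S_j)),\qquad S_{j+1}=(1-t_j)S_j+t_jV_j .$$
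> 3. Return $X(S_\tau)$.

**Theorem 3 (Rank-independent guarantee).** *In exact arithmetic, Algorithm 1 returns an $\varepsilon$-solution for every $r$, every $G$ and every $0<\varepsilon<1$.*

Appendix A contains all proofs.

## 5 Conclusion

Setting one block of the Muon update to zero turns a polar decomposition into a universal semidefinite program. Any fixed accuracy is reachable in a number of iterations independent of the rank. The logarithmic convergence of Newton–Schulz cannot be recovered unless $\mathsf P=\mathsf{NC}$.

These are worst-case results. The hard gradients have widely separated singular values, and the exponents in the reductions are large. The theorems do not say that training needs an accurate oracle. The best power of $1/\varepsilon$ and the cost on well-conditioned gradients are not determined here.

## A Proofs

### A.1 Preliminaries

A *contraction* is a matrix of spectral norm at most one. We use three elementary facts.

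- $\|Z\|_*=\max\langle Z,O\rangle$ over contractions $O$, with equality at $O=\operatorname{msign}(Z)$.
- $\|YZ\|_*\le\frac12(\|Y\|_F^2+\|Z\|_F^2)$.
- The map $Y\mapsto\operatorname{tr}Y^{1/2}$ is concave on positive semidefinite matrices.

Theorem 2 also uses three classical results.

**Circuit value** (Ladner, 1975). Evaluating a Boolean circuit with fan-in at most two, whose gates are listed in topological order, is P-complete under logarithmic-space reductions.

**Expanders** (Margulis, Gabber–Galil; see Hoory et al., 2006, Theorem 8.2). For every $M$, four fixed affine maps and their inverses define an undirected $8$-regular multigraph on $\mathbb Z_M^2$. Its walk matrix has norm at most $5\sqrt2/8<9/10$ on vectors of mean zero.

**Ellipsoid method** (Grötschel et al., 1988). Given a convex body with known inner and outer balls and a polynomial-time membership test, a linear function can be maximized over it to additive error $\xi$ in time polynomial in the input size and $\log(1/\xi)$.

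Auxiliary notation is local to each proof.

### A.2 Proof of Proposition 1

Let $F$ be the first block column of $X\in T$. Then

$$
XX^\top=FF^\top+\operatorname{diag}(X_{12}X_{12}^\top,0).
$$

Suppose that $X$ is feasible, and put $S=I-X_{12}X_{12}^\top$ and $D=\operatorname{diag}(S^{1/2},I)$. Then $FF^\top\preceq D^2$, so $F=DO$ for the contraction $O=D^\dagger F$. Likewise, $X_{12}=(I-S)^{1/2}O'$ for a contraction $O'$. Nuclear-norm duality gives $\langle G,X\rangle\le f(S)$.

Conversely, the same identity gives

$$
X(S)X(S)^\top\preceq\operatorname{diag}(S,I)+\operatorname{diag}(I-S,0)=I .
$$

The value of $X(S)$ is $f(S)$ by the definition of the matrix sign. ∎

### A.3 Proof of Proposition 2

**Sizes.** Each matrix $4\kappa\theta^{-2t}I-2\kappa K_t$ is at least $\omega I$. Hence $N\succeq\omega I-\widetilde C\succeq0$. Also,

$$
\|N\|_2\le(4\omega^{76}+2\omega^7)\omega^2+\omega\le\omega^{79}.
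$$

The spectral norms of $G_{11}$, $G_{12}$ and $G_{21}$ are therefore at most $8\omega^{155}$, $2\omega^{165}$ and $8\omega^{146}$. It follows that $\nu(G)\le\omega^{167}$, and so

$$
\langle G,X\rangle\ge\nu(G)-\frac1{4\omega}. \tag{6}
$$

Write $\Lambda_t=J_t^\top\Lambda J_t$. For every $\Lambda\succeq0$,

$$
\operatorname{tr}\Lambda\le\operatorname{tr}(J^\top\Lambda J)=\sum_t\operatorname{tr}\Lambda_t\le\omega\Big(\sum_t\|\Lambda_t\|_F^2\Big)^{1/2}. \tag{7}
$$

On the feasible set of (4), the right side is at most $\omega^2$. Thus the optimum is attained, and $|\mathrm{OPT}_5|\le\omega^3$.

**An upper bound for every $S$.** Let $0\preceq S\preceq I$ and $\Lambda=\Lambda(S)$. Write the first matrix in (3) as $[c_1\Phi_1,\dots,c_5\Phi_5]$. By (5),

$$
\Phi_t^\top\Phi_u=\mathbf 1_{t=u}\,I+\theta^{t+u}J_t^\top\Lambda J_u . \tag{8}
$$

The first term of $f(S)$ is at most $\sum_tc_t\|\Phi_t\|_*$ by the triangle inequality. For the second term, we factor $G_{12}\succeq0$ into two square roots and obtain

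$$
\|(I-S)^{1/2}G_{12}\|_*\le\operatorname{tr}G_{12}-\tfrac12\langle G_{12},S\rangle=\operatorname{tr}G_{12}-\langle N,\Lambda\rangle .
$$

Let $\bar f(S)$ be the sum of these two upper bounds.

For $s>0$ and $x\ge0$, put $\psi_s(x)=4x^2/(1+\sqrt{1+sx})^2$. Then

$$
\sqrt{1+sx}=1+\frac{sx}2-\frac{s^2}8\psi_s(x),\qquad
x^2-sx^3\le\frac{x^2}{1+sx}\le\psi_s(x)\le x^2 . \tag{9}
$$

Apply the identity to $\|\Phi_t\|_*=\operatorname{tr}(I+\theta^{2t}\Lambda_t)^{1/2}$. The resulting linear terms $4\kappa\theta^{-2t}\operatorname{tr}\Lambda_t$ cancel against those in $\langle N,\Lambda\rangle$. This leaves

$$
f(S)\le\bar f(S)=\nu_0+\langle\widetilde C,\Lambda\rangle-\kappa\,\mathcal E(\Lambda), \tag{10}
$$

where

$$
\mathcal E(\Lambda)=\sum_t\Big(\operatorname{tr}\psi_{\theta^{2t}}(\Lambda_t)-2\langle K_t,\Lambda_t\rangle+\|K_t\|_F^2\Big).
$$

**The bound is nearly attained.** Let $\Lambda$ be optimal for (4), and let $S$ be $\Lambda/b^2$ padded with zeros. By (7), $0\preceq S\preceq I$. By (9), $\mathcal E(\Lambda)\le0$, so $\bar f(S)\ge\nu_0+\mathrm{OPT}_5$. We estimate how far each term of $f(S)$ lies below its upper bound.

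Since $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$,

$$
\|(I-S)^{1/2}G_{12}\|_*\ge\operatorname{tr}\big((I-S)^{1/2}G_{12}\big)\ge\operatorname{tr}G_{12}-\langle N,\Lambda\rangle-b^{-2}\langle N,\Lambda^2\rangle .
$$

The loss in the second term is thus at most $\omega^{-86+79+4}=\omega^{-3}$.

For the first term, we orthogonalize the column blocks, starting from the heaviest. Let $\Pi_t$ project onto the range of $\Psi_t=[\Phi_{t+1},\dots,\Phi_5]$, with $\Pi_5=0$, and let $\Phi_t'=(I-\Pi_t)\Phi_t$. The matrices $\Phi'_t$ have mutually orthogonal ranges. Hence $[\operatorname{msign}\Phi_1',\dots,\operatorname{msign}\Phi_5']$ is a contraction. Testing against it gives

$$
\|[c_1\Phi_1,\dots,c_5\Phi_5]\|_*\ge\sum_tc_t\|\Phi_t'\|_* .
$$

The ordered singular values $\sigma_i$ of $\Phi_t$ and $\sigma_i'$ of $\Phi_t'$ satisfy $\sigma_i\ge\max\{1,\sigma_i'\}$. Thus $\sigma_i-\sigma_i'\le\sigma_i^2-\sigma_i'^2$. By (8), $\Psi_t^\top\Psi_t\succeq I$, so $\Pi_t\preceq\Psi_t\Psi_t^\top$. Therefore

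$$
\|\Phi_t\|_*-\|\Phi_t'\|_*\le\|\Pi_t\Phi_t\|_F^2\le\|\Psi_t^\top\Phi_t\|_F^2\le\theta^{4t+2}\sum_{u>t}\|J_u^\top\Lambda J_t\|_F^2 .
$$

Multiply by $c_t$ and sum over $t$. By (7), the loss in the first term is at most $8\kappa\theta^2\|J^\top\Lambda J\|_F^2\le8\omega^{-4}$. Proposition 1 now gives

$$
\nu(G)\ge\nu_0+\mathrm{OPT}_5-\frac1{4\omega}. \tag{11}
$$

**Decoding.** Now let $\Lambda=\Lambda(I-X_{12}X_{12}^\top)$, which is positive semidefinite. Proposition 1, (6), (10) and (11) yield

$$
\mathrm{OPT}_5-\frac1{4\omega}\le\nu(G)-\nu_0\le\langle\widetilde C,\Lambda\rangle-\kappa\,\mathcal E(\Lambda)+\frac1{4\omega}. \tag{12}
$$

Put $\ell=(\sum_t\|\Lambda_t\|_F^2)^{1/2}$. By (7), $\langle\widetilde C,\Lambda\rangle\le\omega^2\ell$. By (9) and (12),

$$
\frac{\ell^2}{1+\theta^2\ell}-2\omega\ell\le\mathcal E(\Lambda)\le\frac{\omega^2\ell+\omega^3+1}{\omega^6}.
$$

If $\ell\ge1$, this implies $\ell\le4\omega(1+\theta^2\ell)\le4\omega+\ell/2$. So $\ell\le8\omega$ in all cases. Using (9) again,

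$$
\kappa\,\mathcal E(\Lambda)\ge\kappa\sum_t\|\Lambda_t-K_t\|_F^2-\kappa\theta^2\ell^3,\qquad
\kappa\theta^2\ell^3\le512\,\omega^{-5}\le\frac1{4\omega}.
$$

Substitution in (12) proves the stated bounds on $\nu(G)-\nu_0$. It also gives

$$
\sum_t\|\Lambda_t-K_t\|_F^2\le\frac{9\omega^3+1}{\omega^6}\le\omega^{-2}. \qquad∎
$$

### A.4 Proof of Theorem 1

We express (2) as a five-block program in a way that tolerates small errors. The first four equations force a matrix to be a block-diagonal skew-symmetric contraction. The fifth imposes all the constraints of (2).

**The first four equations.** Let $d=2n+3p$. Divide the coordinates of $\mathbb R^d$ into blocks numbered $0,\dots,p+1$. Block $0$ has size $2n$, blocks $1,\dots,p$ have size $2$, and block $p+1$ has size $p$. Let $\Delta$ be the diagonal matrix equal to $jI$ on block $j$. Let $\mathcal Z$ be the space of block-diagonal skew-symmetric matrices.

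The variable is $\Lambda=\begin{bmatrix}\Lambda'&Z\\Z^\top&\Lambda''\end{bmatrix}$, of order $k=2d$. Set

$$
J_1=\begin{bmatrix}I\\0\end{bmatrix},\quad
J_2=\begin{bmatrix}0\\I\end{bmatrix},\quad
J_3=\begin{bmatrix}I\\I\end{bmatrix},\quad
J_4=\begin{bmatrix}I\\\Delta\end{bmatrix},
$$

$$
K_1=K_2=I,\qquad K_3=2I,\qquad K_4=I+\Delta^2 .
$$

Note that $J_1J_1^\top+J_2J_2^\top=I$. The four equations say that $\Lambda'=\Lambda''=I$, $\operatorname{sym}Z=0$ and $\operatorname{sym}(Z\Delta)=0$. For skew-symmetric $Z$, the $(i,j)$ block of $\operatorname{sym}(Z\Delta)$ is $(j-i)Z_{ij}/2$. So the last two conditions are equivalent to $Z\in\mathcal Z$.

For $Z\in\mathcal Z$, let $V$ be the upper-right $n\times n$ corner of block $0$. Write block $j$ as $\begin{bmatrix}0&y_j\\-y_j&0\end{bmatrix}$ for $1\le j\le p$, and call the last block $\Omega$.

**The fifth equation.** In $\mathbb R^p\oplus\mathbb R^m\oplus\mathbb R$, let $e_1,\dots,e_p$ be the first basis vectors and $e_*$ the last. For $w\in\mathbb R^m$, write $\widehat w=(0,w,0)$. Let $\iota=[I_p\;\;0]\in\mathbb R^{p\times(p+m+1)}$ and $D=\operatorname{diag}(1,\dots,p)$, and let $H_j$ be column $j$ of $H$. Define $L,R\in\mathbb R^{d\times(p+m+1)}$ by their row blocks:

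$$
L_0=\begin{bmatrix}U\iota\\0\end{bmatrix},\qquad
L_j=\begin{bmatrix}2\widehat H_j^\top\\e_j^\top\end{bmatrix},\qquad
L_{p+1}=\iota,
$$

$$
R_0=\begin{bmatrix}0\\U\iota/2\end{bmatrix},\qquad
R_j=\begin{bmatrix}e_j^\top\\e_*^\top\end{bmatrix},\qquad
R_{p+1}=2pD\iota .
$$

Put $\Theta=2\operatorname{sym}(\widehat h\,e_*^\top)-\frac12\iota^\top U^\top U\iota$, and set

$$
J_5=\begin{bmatrix}L\\R\end{bmatrix},\qquad K_5=L^\top L+R^\top R+2\Theta .
$$

Given $\Lambda'=\Lambda''=I$, the fifth equation says that $\operatorname{sym}(L^\top ZR)=\Theta$. For $Z\in\mathcal Z$, multiplying out gives

$$
\begin{aligned}
\operatorname{sym}(L^\top ZR)-\Theta={}&\iota^\top\Big(U^\top\tfrac{I+\operatorname{sym}V}{2}U-\operatorname{diag}(y)+p(\Omega D-D\Omega)\Big)\iota\\
&+2\operatorname{sym}\big(\widehat{(Hy-h)}\,e_*^\top\big).
\end{aligned} \tag{13}
$$

The two summands occupy disjoint entries, and $\Omega D-D\Omega$ has zero diagonal.

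**The objective.** Let $E_1\in\mathbb R^{2d\times n}$ select the first half of block $0$ in the first copy of $\mathbb R^d$. Let $E_2$ select the second half of block $0$ in the second copy. Thus $E_1^\top\Lambda E_2$ is the corner of $Z$ that we called $V$. Define

$$
\Gamma(\Lambda)=\tfrac14(E_1+E_2)^\top\Lambda(E_1+E_2),\qquad
\widetilde C=\tfrac14(E_1+E_2)C(E_1+E_2)^\top .
$$

Then $\langle\widetilde C,\Lambda\rangle=\langle C,\Gamma(\Lambda)\rangle$.

**Feasible points lift.** Let $\Gamma$ be feasible for (2). Take block $0$ of $Z$ to be $\begin{bmatrix}0&V\\-V&0\end{bmatrix}$ with $V=2\Gamma-I$. Set

$$
y_j=u_j^\top\Gamma u_j,\qquad \Omega_{ii}=0,\qquad \Omega_{ij}=\frac{u_i^\top\Gamma u_j}{p(i-j)}\quad(i\ne j).
$$

Then $Z\in\mathcal Z$, and (13) vanishes. Since $\|V\|_2\le1$, $|y_j|\le1$ and $|\Omega_{ij}|\le1/p$, the matrix $Z$ is a contraction. So $\Lambda=\begin{bmatrix}I&Z\\Z^\top&I\end{bmatrix}$ is feasible for (4), and $\Gamma(\Lambda)=\Gamma$. Hence $\mathrm{OPT}_5\ge\mathrm{OPT}$.

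**Nearly feasible points descend.** Let $\Lambda\succeq0$ satisfy the five equations with Frobenius error at most $\xi$. Write $\approx$ for equality up to an error $\rho^{O(1)}\xi$. All the fixed matrices above have norm $\rho^{O(1)}$. Therefore

$$
\Lambda'\approx I,\quad \Lambda''\approx I,\quad \operatorname{sym}Z\approx0,\quad \operatorname{sym}(Z\Delta)\approx0,\quad \operatorname{sym}(L^\top ZR)\approx\Theta .
$$

Replace $Z$ by its skew-symmetric part, and then delete the off-diagonal blocks. Since $|j-i|\ge1$ on those blocks, the result $Z^\circ\in\mathcal Z$ satisfies $Z^\circ\approx Z$.

Let $V$ and $y$ be the components of $Z^\circ$. Then $\Gamma(\Lambda)\approx(I+\operatorname{sym}V)/2$. The diagonal of the first summand of (13) gives $\operatorname{diag}(U^\top\Gamma(\Lambda)U)\approx y$. The second summand gives $Hy\approx h$. Hence

$$
H\operatorname{diag}(U^\top\Gamma(\Lambda)U)\approx h .
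$$

Moreover, $\Lambda\succeq0$ implies

$$
0\preceq\Gamma(\Lambda)\preceq\tfrac12\big(E_1^\top\Lambda E_1+E_2^\top\Lambda E_2\big)\preceq(1+\xi)I .
$$

**Conclusion.** The matrix $J$ has $r=4d+p+m+1=8n+13p+m+1$ columns. Apply Proposition 2 with $\omega=\lceil\rho/\delta\rceil^{c}$ for a sufficiently large absolute integer $c$, and take $\xi=1/\omega$ above. All the claimed inequalities follow, with $\varepsilon=\omega^{-169}$ and with $E$ equal to $\frac b2(E_1+E_2)$ padded with zero rows.

The formulas for the $K_t$, $\widetilde C$, $G$ and $\nu_0$ contain a constant number of matrix sums and products. The coefficients $\kappa\theta^{-2t}$, $c_t\theta^t$, $c_t$ and $b$ are integers of size $\omega^{O(1)}$. This proves the claims on size, denominators and cost. ∎

### A.5 Setup for Theorem 2

For $s,z\in\mathbb F_2^n$, let $\chi_s(z)=(-1)^{s\cdot z}$ and $\ell_s=(1-\chi_s)/2$. We regard each bit $z_i=\ell_{e_i}(z)$ as a real number.

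A list of vectors in $\mathbb F_2^n$ is *explicit* if it can be printed in $O(\log n)$ space, given $n$ and the circuit under discussion. An explicit list has polynomial length. We write $F\succeq0$ if $F$ is a sum of squares of real functions whose Fourier supports lie in one explicit list. The coefficients of these functions need not be computable.

We use four rules.

1. Adding certificates takes the union of their lists. We only add polynomially many, uniformly indexed certificates.
2. Multiplying two certificates takes the sumset of their lists. We nest this operation only a constant number of times.
3. A nonnegative function of at most three parities is a square with support in their span.
4. Translating $z$ preserves supports. Setting $z_{t+1}=\dots=z_n=0$ truncates each support vector.

The following function acts as an approximate indicator of $z=0$.

**Lemma 1 (Certified zero test).** *For $n\ge16$, there is a function $P$ with $P(0)=1$ such that $P\succeq0$, $1-P\succeq0$, and $n^{-2}-z_iP\succeq0$ for all $i$.*

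*Proof.* Call an explicit list $\mathcal S$ *$\delta$-good* if $z_i(\mathbb E_{s\in\mathcal S}\,\ell_s-\delta)\succeq0$ for all $i$. Let $\lambda=\lceil\log_2n\rceil\ge4$.

*An initial list.* Let $j\le\lambda$ be the least integer with $\lambda^j\ge n$. Take a field $\mathbb F$ of characteristic two and order $q\in[\lambda^2,2\lambda^2)$. Fix a subset $\mathcal H\subset\mathbb F$ of size $\lambda$ and distinct points $a_1,\dots,a_n\in\mathcal H^j$.

Let $\widetilde z$ be the polynomial of degree less than $\lambda$ in each variable that equals $z_i$ at $a_i$ and vanishes on the rest of $\mathcal H^j$. Fix an $\mathbb F_2$-linear map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. For $a\in\mathbb F^j$, define $s_a$ by $s_a\cdot z=\pi(\widetilde z(a))$. This list has length $q^j\le2n(n\lambda)^2$, and it is explicit by Lagrange interpolation.

The total degree of $\widetilde z$ is less than $q-1$, so its values along any parametrized line sum to zero. Thus, for every $v\in\mathbb F^j$,

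$$
e_i=\sum_{\zeta\in\mathbb F\setminus\{0\}}s_{a_i+\zeta v}.
$$

By rule 3, $\ell_s+\ell_{s'}-\ell_{s+s'}\succeq0$. Apply this along the partial sums and average over $v$. Each point $a_i+\zeta v$ is uniform, so $(q-1)\,\mathbb E_a\ell_{s_a}-z_i\succeq0$. Multiplying by $z_i=z_i^2$ shows that the list is $1/(2\lambda^2)$-good.

*Amplification.* Let $(s_a)_{a\in\mathbb Z_M}$ be $\delta$-good, with $\delta\le1$. Label the vertex $(a,a')$ of the expander on $\mathbb Z_M^2$ by $s_a$. Write the walk matrix as $\mathsf A=\frac1{10}\mathsf J+\frac9{10}\mathsf R$, where $\mathsf J$ is the averaging matrix and $\mathsf R$ is a symmetric contraction.

Let $\mathsf D$ be diagonal, with entry $1-\ell_s(z)$ at each vertex labeled $s$. Then $\mathsf D^2=\mathsf D$. Its mean diagonal entry $\bar d=1-\mathbb E\,\ell_s$ satisfies $\bar d\succeq0$. For a vector $\varphi$ of functions, let $\|\varphi\|^2$ be the mean of its squared entries. Expanding the squares gives

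$$
\begin{aligned}
\Big(\frac{\bar d}{10}+\frac9{10}\Big)\|\varphi\|^2-\|\mathsf{DA}\varphi\|^2
={}&\frac9{100}\|\mathsf D(\mathsf J-\mathsf R)\varphi\|^2+\frac{\bar d}{10}\|\varphi-\mathsf J\varphi\|^2\\
&+\frac9{10}\|(I-\mathsf D)\mathsf R\varphi\|^2+\frac9{10}\|(I-\mathsf R^2)^{1/2}\varphi\|^2 .
\end{aligned}
$$

Let $w=80\lambda$, $\varphi_0=\mathbf 1$ and $\varphi_{t+1}=\mathsf{DA}\varphi_t$. For $t\le w$, the entries of $\varphi_t$ are supported on subset sums of the labels along walks with $w$ vertices. These sums form an explicit list of length at most $M^216^w$.

Apply the identity to $\varphi_t$, multiply it by $z_i$, and add $\frac1{10}z_i(1-\delta-\bar d)\|\varphi_t\|^2\succeq0$. We obtain

$$
z_i\big((1-\delta/10)\|\varphi_t\|^2-\|\varphi_{t+1}\|^2\big)\succeq0 ,
$$

with one list serving for all $t<w$. A nonnegative linear combination of these inequalities telescopes. Since $(1-\delta/10)^w\le e^{-8\lambda\delta}$, the function $Q=\|\varphi_w\|^2$ satisfies

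$$
z_i\big(e^{-8\lambda\delta}-Q\big)\succeq0 . \tag{14}
$$

Because $\mathsf D^2=\mathsf D$ and $\mathsf A\mathbf 1=\mathbf 1$, the function $Q$ is the average, over walks with $2w-1$ vertices, of $\prod(1-\ell_s)$ taken over the labels on the walk. Each such product takes values in $\{0,1\}$. It also equals the average of $\chi_s$ over the subset sums $s$ of those labels.

Let $\mathcal S'$ list these sums over all walks and all subsets. Then $\mathcal S'$ is explicit and $Q=\mathbb E_{s\in\mathcal S'}\chi_s$. Also $Q(0)=1$, $Q\succeq0$ and $1-Q\succeq0$. By (14), $\mathcal S'$ is $\frac12(1-e^{-8\lambda\delta})$-good.

*Three applications.* The first application raises $\delta$ from $1/(2\lambda^2)$ to $1/\lambda$. The second raises it to $1/4$. Let $P$ be the function $Q$ from the third. Since $e^{-2\lambda}\le n^{-2}$, (14) gives $z_i(n^{-2}-P)\succeq0$. Adding $n^{-2}(1-z_i)\succeq0$ completes the proof. ∎

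Now consider a circuit with $n\ge16$ gates. Each gate is a constant or a function of at most two earlier gates. Let $x\in\mathbb F_2^n$ list the true gate values, with output $x_n$. For an assignment $y$, let $g_t(y)\in\{0,1\}$ indicate that $y$ violates gate $t$. Put

$$
F(y)=1-y_n+\sum_tg_t(y).
$$

If $x_n=1$, then $F(x)=0$.

**Lemma 2 (Certificate of rejection).** *From the circuit, one can print in logarithmic space a list $\mathcal A$ with the following property. If $x_n=0$, then $F-3/4$ is a sum of squares supported on $\mathcal A$.*

*Proof.* Put $z=x+y$ and $\eta=n^{-2}$. By rule 4, none of the lists below depends on $x$. Let $P_t=P(z_1,\dots,z_t,0,\dots,0)$, so that $P_0=1$ and $P_n=P$. Let $I_t$ be the set of inputs of gate $t$.

A satisfied gate with correct inputs has the correct value. By rule 3, this gives $g_t+\sum_{i\in I_t}z_i-z_t\succeq0$. Also $P_{t-1}-P_t=z_t(P_{t-1}-P_t)$, because the two functions agree when $z_t=0$. Therefore

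$$
\begin{aligned}
|I_t|\eta+g_t-(P_{t-1}-P_t)={}&\sum_{i\in I_t}(\eta-z_iP_{t-1})+g_t(1-P_{t-1})\\
&+\Big(g_t+\sum_{i\in I_t}z_i-z_t\Big)P_{t-1}+z_tP_t .
\end{aligned}
$$

Every term on the right is $\succeq0$, by Lemma 1 and the fact that $i<t$ for $i\in I_t$. Summing over $t$ gives

$$
2n\eta+\sum_tg_t-(1-P)\succeq0 .
$$

Next,

$$
\eta+(1-P)-z_n=(\eta-z_nP)+(1-z_n)(1-P)\succeq0 .
$$

Adding the last two inequalities gives $(2n+1)\eta+\sum_tg_t-z_n\succeq0$. If $x_n=0$, then $z_n=y_n$. The claim follows because $(2n+1)\eta\le1/4$. ∎

### A.6 Proof of Theorem 2

**Membership in P.** Inside $T$, the feasible set of (1) lies between the Frobenius balls of radii $1$ and $\sqrt{2r}$. Membership is a test of positive semidefiniteness. Since $\nu(G)\ge1$ for every nonzero integer gradient, the ellipsoid method approximates $\nu(G)$ to the required relative accuracy in polynomial time.

**From a circuit to an SDP.** Take $\mathcal A$ from Lemma 2. Add $0$ and the Fourier support of $F$, remove repetitions, and let $a=|\mathcal A|$. Write $F=\sum_s\widehat F(s)\chi_s$. Over positive semidefinite matrices $M$ indexed by $\mathcal A$, maximize

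$$
\mathcal V(M)=-\sum_{s\in\mathcal A}\widehat F(s)M_{0,s}
$$

subject to $M_{s,s}=1$ for all $s$, and $M_{s,s'}=M_{u,u'}$ whenever $s+s'=u+u'$.

With $\Gamma=M/a$, the bound $\Gamma\preceq I$ holds automatically. So this is a feasible program of the form (2). Its data are polynomially bounded multiples of $1/16$, computable in logarithmic space.

If $x_n=1$, the matrix $M_{s,s'}=\chi_s(x)\chi_{s'}(x)$ is feasible and has value $-F(x)=0$.

If $x_n=0$, Lemma 2 gives a positive semidefinite matrix $Y$ with

$$
F-\tfrac34=\sum_{s,s'\in\mathcal A}Y_{s,s'}\chi_{s+s'} .
$$

Averaging over $y$ shows that $\operatorname{tr}Y\le n+1$. Hence $\sum|Y_{s,s'}|\le a(n+1)$.

Let $M$ be positive semidefinite and satisfy each constraint within $\delta$. In $\langle Y,M\rangle\ge0$, replace each $M_{s,s'}$ by one fixed entry with the same index sum, using $M_{0,s+s'}$ when $s+s'\in\mathcal A$. This gives

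$$
0\le-\mathcal V(M)-\tfrac34M_{0,0}+\delta a(n+1).
$$

Therefore $\mathcal V(M)\le-\frac34+\delta\big(1+a(n+1)\big)$.

**From the SDP to the oracle.** Apply Theorem 1 with $\delta=1/(16a(n+1))$, and put $\beta=\nu_0-1/8>0$. Then

$$
x_n=1\ \Longrightarrow\ \nu(G)\ge\beta,\qquad\qquad x_n=0\ \Longrightarrow\ \nu(G)\le\beta-\tfrac12 .
$$

Since $\beta\le n^{O(1)}$, the relative gap is at least $n^{-O(1)}$. Multiply $G$ and $\beta$ by the common denominator of $G$. Finally, pad the three blocks with zeros, which does not change $\nu(G)$. For a sufficiently large rank $r=n^{O(1)}$, all entries have magnitude at most $r$ and the relative gap exceeds $r^{-\gamma}$. ∎

### A.7 Proofs of the corollaries

**Corollary 1.** Both families have the form (2) with $p=n$ and $m\le n$, so $r\le22n+1$. Encoding and decoding take $O(1)$ matrix products, and $\log(1/\varepsilon)=O(\log(\rho/\delta))$. ∎

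**Corollary 2.** Take $\gamma=1$ and $\varepsilon=1/r$. An $\varepsilon$-solution $X$ decides the problem of Theorem 2 by a comparison of $\langle G,X\rangle$ with $(1-\varepsilon)\beta$. This comparison and the logarithmic-space reduction are both in $\mathsf{NC}$. The total depth is thus at most the number of rounds times a polylogarithmic factor. ∎

**Corollary 3.** Suppose that no such submatrix exists. Then any two rows of the mask have equal or disjoint supports. After permuting rows and columns, the subspace consists of all block-diagonal matrices with certain rectangular blocks, possibly bordered by zeros. This subspace is closed under $\operatorname{msign}$, so the unconstrained maximizer is feasible.

Otherwise, place the three blocks of $G$ on the three ones of such a submatrix, and put zeros elsewhere. Restriction to these two block rows and two block columns preserves feasibility and value. So does extension by zeros. The two problems are therefore equivalent. ∎

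### A.8 Proof of Theorem 3

Write $\nu=\nu(G)$ and $\mathcal D=\{S:\mu I\preceq S\preceq(1-\mu)I\}$. Each term of $f$ has the form $\operatorname{tr}Y(S)^{1/2}$, where

$$
Y(S)=G_{11}^\top SG_{11}+G_{21}^\top G_{21}\qquad\text{or}\qquad Y(S)=G_{12}^\top(I-S)G_{12}.
$$

So $f$ is concave and nonnegative. If $S^\star$ maximizes $f$, then $(1-2\mu)S^\star+2\mu(I/2)\in\mathcal D$. Hence

$$
f_\mu:=\max_{\mathcal D}f\ge(1-2\mu)\nu .
$$

For $S,V\in\mathcal D$, we have $0\preceq Y(V)\preceq Y(S)/\mu$. These matrices therefore share a kernel, and we work on its orthogonal complement. Put $Y=Y(S)$ and $K=Y^{-1/2}Y(V)Y^{-1/2}-I$. The spectrum of $K$ lies in $[-1,1/\mu-1]$, so $K^2\preceq(K+2I)/\mu$.

Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $x\ge-1$, every $t\in[0,1]$ satisfies

$$
\begin{aligned}
\operatorname{tr}Y\big(S+t(V-S)\big)^{1/2}&=\|(I+tK)^{1/2}Y^{1/2}\|_*\ \ge\ \operatorname{tr}\big((I+tK)^{1/2}Y^{1/2}\big)\\
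&\ge\operatorname{tr}Y^{1/2}+\frac t2\operatorname{tr}(KY^{1/2})-\frac{t^2}{2\mu}\operatorname{tr}\big((K+2I)Y^{1/2}\big).
\end{aligned}
$$

The derivative of the left side at $t=0$ is $\frac12\operatorname{tr}(KY^{1/2})$. Add the bounds for the two terms of $f$, and write $g=\langle\nabla f(S),V-S\rangle$. This gives

$$
f\big(S+t(V-S)\big)\ge f(S)+tg-\frac{t^2}{\mu}\big(g+f(S)\big).
$$

Let $e_j=f_\mu-f(S_j)$. The matrix $V_j$ maximizes $\langle\nabla f(S_j),V\rangle$ over $\mathcal D$, so concavity gives $g\ge e_j\ge0$. Since $t_j\le\mu/2$,

$$
e_{j+1}\le(1-t_j/2)\,e_j+t_j^2\,\nu/\mu .
$$

We claim that $e_j\le16\nu/(\mu u)$ with $u=j+8/\mu$. For $j=0$, the right side equals $2\nu$. The induction step follows from $(1-2/u)/u+1/u^2\le1/(u+1)$.

Thus $e_\tau\le\varepsilon\nu/2$, and $f(S_\tau)\ge(1-\varepsilon)\nu$. By Proposition 1, $X(S_\tau)$ is an $\varepsilon$-solution. ∎
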